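# Convex Semialgebraic Interval Predictors on Reversible Markov Data: Error Bounds without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval predictor model (IPM) is obtained by selecting the cheapest member of a convex class that agrees with the data. We study an IPM that is re-identified after every observation, when the data are a finite-memory function of an arbitrary stationary reversible Markov chain. For convex classes described by polynomial inequalities, which include the spherical and ellipsoidal ones, the fraction of mispredicted outputs is at most $\varepsilon$, with confidence $1-\beta$, once the number $N$ of observations exceeds $\exp(\mathrm{polylog}(1/\varepsilon))\log(2/\beta)$. This bound does not depend on the chain. We also show that the square-root law known for constant intervals does not extend. For spherical IPMs with $n$ regressors, the worst-case expected error frequency is at least of order $N^{-(2/3)^{\lceil n/2\rceil}}$. Neither reversibility nor the algebraic condition can be dropped from the guarantee.

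*Key words:* Interval Prediction, Dependent Data, Reversible Markov Chains, Scenario Optimization, Semialgebraic Sets.

## 1 Introduction

This paper concerns the guarantees that can be given for an interval predictor identified from one trajectory of an unknown dynamical system.

Campi, Calafiore and Garatti [4] proved that, for independent and identically distributed data, the reliability of an IPM can be certified from the numbers of parameters, observations and discarded observations alone. They stated an extension to $M$-dependent data and left the dynamic case open.

The usual way to handle dynamics is to assume a rate at which the system forgets its past. Such a rate is prior knowledge about the system, which is what IPMs were meant to do without. The resulting bounds are also void when the record is shorter than the slowest time constant.

### 1.1 Objectives of this paper

We replace independence with a symmetry, *reversibility*, which carries no numerical parameter. The identification program of [4] is kept as it is. We establish three facts.

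1. For convex semialgebraic classes, the frequency of prediction errors obeys an a-priori bound that is uniform over all stationary reversible chains (Theorem 1).
2. No rate $N^{-a}$ with a fixed $a>0$ holds in all dimensions. Any valid exponent decays exponentially with the number of regressors (Theorem 2).
3. Convexity alone is not enough. A convex class with two parameters can err on a quarter of the outputs (Section 5.2).

### 1.2 Problem statement

The data are pairs $x(t)=(\varphi(t),y(t))\in\mathbb R^n\times\mathbb R$.

**Assumption 1 (Reversibility)** *There are a stationary reversible Markov chain $(\xi_t)_{t\in\mathbb Z}$ on a standard Borel space and a measurable map $\Psi$ such that $x(t)=\Psi(\xi_{t-M},\dots,\xi_t)$.*

The state space, the transition kernel $P$, the stationary law $\pi$ and the map $\Psi$ are unknown. Only the memory $M$ enters the bounds.

**Remark 1** Independent sequences are reversible. So are stationary Gaussian first-order scalar autoregressions, birth-and-death processes, sampled overdamped Langevin dynamics and Metropolis samplers. Independent noise can be appended to the state. The chain need not be ergodic. Systems with persistent oscillations are in general not covered. ⋆

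**Remark 2** In [4], reliability refers to a fresh draw from the marginal law. That quantity cannot be certified here, since a chain that never moves supplies a single observation. We therefore measure reliability on the outputs that the system produces next. ⋆

**Problem (Prediction along a trajectory)** *At each time, identify an IPM from the past data and use it to predict the coming output. Bound the frequency of errors uniformly over all mechanisms that satisfy Assumption 1.*

### 1.3 Structure of the paper

Section 2 reviews earlier work and describes the model classes. Section 3 specifies the identification rule. The theorems are in Section 4, and Section 5 shows by example why the assumptions are needed. Section 6 concludes, and the proofs follow in the Appendix.

## 2 Interval predictor models

The theory of IPMs is part of scenario optimization [3], for which tight bounds are known under independence [5]. For dependent data, conformal prediction offers guarantees in terms of mixing or related coefficients [1,12,16]. Online methods apply to arbitrary sequences, but either allow infinite intervals [8] or use inflated widths and a known range of scales [14]. The preprint [11] states bounds on the marginal risk under arbitrary dependence. Remark 2 shows that such bounds require a further hypothesis.

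The closest result is due to Chikina, Frieze and Pegden [6]. For a fixed real function of a stationary reversible chain, the last of $N+1$ values exceeds all the others with probability at most $(N+1)^{-1/2}$. Hence, when $M=0$, the smallest constant interval containing $N$ outputs misses the next one with probability at most $2(N+1)^{-1/2}$. Their argument needs a ranking of the states that is fixed in advance. Once regression coefficients are fitted, the ranking depends on the trajectory.

### 2.1 Classes of IPMs

A class of IPMs is a family of interval-valued maps $\varphi\mapsto I_z(\varphi)$, with $z\in Z\subseteq\mathbb R^d$, together with a cost $\mu(z)$. To break ties, we write $z\prec z'$ when $(\mu(z),\|z\|,z_1,\dots,z_d)$ precedes the corresponding vector of $z'$ lexicographically.

**Assumption 2 (Convexity)** *The set $Z$, the cost $\mu$ and every constraint $\{z\in Z:y\in I_z(\varphi)\}$ are convex. Every finite family of constraints, the empty one included, has a $\prec$-least solution.*

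**Assumption 3 (Algebraic description)** *The set $\{(z,\varphi,y):z\in Z,\ y\in I_z(\varphi)\}$ is semialgebraic, that is, a finite Boolean combination of polynomial inequalities.*

Both assumptions hold for the spherical class of [4],

$$I_z(\varphi)=\{y:|y-c^T\varphi|\le r\|\varphi\|+\gamma\},\qquad \mu(z)=\alpha r+\gamma, \tag{1}$$

where $z=(c,r,\gamma)$, $r,\gamma\ge0$ and $\alpha>0$. They also hold for the ellipsoidal class of [4], with positive semidefinite shape matrices and a positive definite weight. The regressors may be arbitrary nonlinear features, since these are absorbed in $\Psi$.

## 3 Identification of IPMs

Fix the number $k\ge0$ of observations that may be discarded.

**Problem 1 (Recursive identification)** *For $t=0,1,\dots$, find the $\prec$-least $\hat z_t\in Z$ such that $y(s)\in I_{\hat z_t}(\varphi(s))$ for all but at most $k$ indices $s\in\{1,\dots,t\}$.*

For $k=0$ this is the basic program of [4]. For $k>0$ it is the version with optimal removal.

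**Definition 1** *Time $t$ is an* error *if $y(t)\notin I_{\hat z_{t-1}}(\varphi(t))$. The number of errors in $\{1,\dots,N\}$ is denoted by $e_N$.*

## 4 Reliability of IPMs

### 4.1 A bound for all reversible chains

**Theorem 1** *Let Assumptions 1–3 hold, and put $H=d+d^2+\dots+d^{k+1}$. There is a constant $C$, depending only on the model class, $k$ and $M$, such that for all $\varepsilon\in(0,1/2]$ and all $N$,*

$$\mathrm{Prob}\{e_N>\varepsilon N\}\le 4H\,e^{-N/N_0},\qquad N_0=\exp\!\Big(C\big(\log\tfrac2\varepsilon\big)^{2^H}\Big). \tag{2}$$

**Proof:** see Appendix A.

The confidence parameter thus decays exponentially in $N$, however slowly the chain mixes. No bound on the size of the data is needed, and the intervals are not inflated.

**Remark 3** Theorem 1 also certifies a single prediction. Draw $L$ uniformly from $\{0,\dots,N\}$, identify the IPM from the last $L$ of $N$ observations, and predict $y(N+1)$. By stationarity, the probability of a miss is $\mathbb E e_{N+1}/(N+1)$. Choosing $\varepsilon$ so that $N_0=\sqrt N$ bounds it by $C'\exp(-(\log N)^{2^{-H}}/C')$, with $C'$ independent of the chain. We make no such claim for the fixed window $L=N$. ⋆

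### 4.2 The effect of the number of regressors

The result of [6] suggests an error frequency of order $N^{-1/2}$, with the dimension affecting only constants or logarithms. This is false.

**Theorem 2** *Consider the class (1) with $n$ regressors and $k=0$. There is $c_n>0$ such that, for every sufficiently large $N$, some finite-state chain satisfying Assumption 1 with $M=0$ gives*

$$\mathrm{Prob}\{t\text{ is an error}\}\ \ge\ c_n\,N^{-(2/3)^{\lceil n/2\rceil}}\qquad\text{for all } N/2\le t\le N. \tag{3}$$

**Proof:** see Appendix B.

With three regressors the exponent is $4/9$, already below $1/2$. In general, guaranteeing an expected error frequency $\varepsilon$ requires at least of order $\varepsilon^{-(3/2)^{\lceil n/2\rceil}}$ observations. For independent data, by contrast, time $t$ is an error with probability at most $d/t$ [3].

### 4.3 Where the guarantee comes from

With independent data, the new observation is as likely as any other to be a support constraint. Here that symmetry is lost. What remains is that, given the present state, the past and the future are independent copies of each other.

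A model that fits the past and fails on the future at a given time scale must therefore win a comparison between two such copies. We show that, for semialgebraic models, the comparisons at widely separated scales are nearly independent. With high probability no model wins them all, so a frozen model has some horizon over which it predicts well. Convexity then passes this property to the recursively updated model.

## 5 Examples

In both examples $k=M=0$.

### 5.1 Example A: no reversibility

Let $y(t)=\xi_t$, where $\xi_{t+1}=\xi_t+1$ modulo $Q$ and $\xi_0$ is uniform. Use constant intervals, with the width as cost. With probability at least $1-N/Q$ the outputs increase throughout the record, and then $e_N\ge N-1$.

### 5.2 Example B: no algebraic bound

Let $\varphi(t)$ be the simple random walk on $\{0,1\}^Q$, with $Q=N^3$, and let $y(t)=0$. List the vertices as $v_1,v_2,\dots$, and let $j(v)$ be the index of $v$. Let $\psi_v$ interpolate linearly the values $\psi_v(j)=Qj^2+\mathrm{dist}(v,v_j)$. This function is convex and increasing. Take

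$$I_z(\varphi)=[\,j(\varphi)-z_1,\ z_2-\psi_\varphi(z_1)\,],\qquad \mu(z)=z_1+z_2,$$

with $1\le z_1\le2^Q$ and $z_2\ge0$. Assumption 2 holds with $d=2$.

The solution sets $z_1$ to the largest index seen, and $z_2-Qz_1^2$ to the largest observed distance from that vertex. With probability at least $1-1/(2N)$, no coordinate is flipped twice, so distances equal time differences. Given this event, for even $t$, time reversal shows that the largest index up to time $t$ occurs in the first half with probability $1/2$. In that case $t$ is an error. Hence $\mathbb Ee_N\ge N/4-1$, and no bound in terms of $d$ alone exists.

## 6 Conclusions

For convex semialgebraic IPMs and data driven by a stationary reversible chain, the error frequency can be bounded without any knowledge of mixing. The number of support constraints no longer determines the guarantee, and the number of regressors affects the rate itself.

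The two theorems do not match. We have not determined whether a polynomial rate holds for each fixed class. The constant in (2) has not been evaluated, so Theorem 1 establishes a uniform certificate without providing a practical sample size. Theorem 2 concerns Problem 1, and other identification rules may do better.

## Appendix

## A Proof of Theorem 1

The letter $C$ denotes constants that may change from line to line and never depend on the chain. The norm $\|\cdot\|_{TV}$ is the supremum over measurable sets. Suprema over semialgebraic families are universally measurable and admit measurable near-maximizers. We may assume $M\ge1$.

### A.1 Geometric preliminaries

Call a set *simple* if it is a Boolean combination of a bounded number of half-spaces. The members of a semialgebraic family are preimages of simple sets under one fixed monomial map. We apply this lifting whenever needed.

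Write points of $\mathbb R^D$ as $(u,v)$ with $v\in\mathbb R$. The only *cell* of $\mathbb R^0$ is $\mathbb R^0$. A cell of $\mathbb R^D$ has the form

$$\{u\in U,\ v=\ell(u)\}\quad\text{or}\quad\{u\in U,\ \ell(u)<v<\ell'(u)\},$$

where $U$ is a cell and $\ell,\ell'$ are affine. In the second form $\ell<\ell'$ on $U$, and infinite bounds are allowed.

Given $m\ge2$ affine functions, $\mathbb R^D$ splits into at most $m^C$ cells on which they all have constant sign. This follows by induction, applied to the functions that do not involve $v$ and to the pairwise differences of the roots of the others. For a signed measure $\Delta$, let $\|\Delta\|$ be the supremum of $|\Delta(S)|$ over cells. Then $|\Delta(S)|\le C\|\Delta\|$ for simple $S$.

For a finite $F\subset\mathbb R^D$, let $\mathcal G(F)$ consist of the affine functions with unit coefficient vector that are determined up to sign by $D$ conditions. Each condition requires either vanishing at a point of $F$ or the vanishing of a coefficient. The next lemma is a form of the half-space containers of [2].

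**Lemma 1** *Let $\nu$ be a probability on $\mathbb R^D$, let $\eta\le1/2$, and let $F$ be an independent sample from $\nu$ of size $\lceil\eta^{-C}\rceil$. With probability at least $1-\eta$ the following hold.*

*(a) Every nonzero affine $g$ is a positive combination of at most $D+1$ functions $g_j\in\mathcal G(F)$, whose coefficients lie in a common closed orthant with those of $g$, and $\nu\{g\ge0>\min_jg_j\}\le\eta$.*

*(b) Every simple set $S$ contains an* approximant *$S'$ with $\nu(S\setminus S')\le C\eta$, where $S'$ is a Boolean combination of at most $C$ sets $\{g\ge0\}$, $g\in\mathcal G(F)$.*

*Proof.* The sets $\{g\ge0>\min_jg_j\}$ form a class of finite VC dimension. By the $\eta$-net theorem [10], with the stated probability $F$ meets every such set of measure greater than $\eta$.

Given $g$, consider the affine functions that lie in a fixed closed orthant containing $g$ and are nonnegative on $F\cap\{g\ge0\}$. They form a pointed polyhedral cone whose extreme rays are generated by members of $\mathcal G(F)$. Carathéodory's theorem gives the $g_j$. The exceptional set misses $F$, which proves (a).

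For (b), write $S$ as a union of intersections of half-spaces. Shrink each open half-space to a closed one, losing mass at most $\eta$, and apply (a). □

There are at most $\eta^{-C}$ approximants. When convenient, we redraw $F$ until (a) and (b) hold.

### A.2 Almost harmonic kernels

A probability kernel $\omega\mapsto\rho_\omega$ on the state space is *$q$-harmonic* if $\|\rho_\omega-(P\rho)_\omega\|_{TV}\le q$ for every state $\omega$.

**Lemma 2** *For a stationary reversible chain and a $q$-harmonic kernel with values in $\mathbb R^D$,*

$$\mathbb E\|\rho_{\xi_1}-\rho_{\xi_0}\|\le Cq^{1/C},$$

*where $C$ depends only on $D$.*

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Let $\flat$ denote projection on the first $D-1$ coordinates. Let $\delta=Cq^{1/C}$ be the bound for $\rho^\flat$. We may assume $q\le\delta\le1$.

Put $\lambda=\rho_{\xi_1}$ and $\lambda'=\rho_{\xi_0}$. Every cell is a difference of two nested monotone limits of sets

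$$S=\{u\in U,\ v\ge f(u)\},$$

with $U$ a cell and $f$ affine. Since $(\lambda,\lambda')$ is exchangeable, it suffices to bound $\mathbb E[\lambda(S)-\lambda'(S)]$ when such an $S$ is chosen as a function of $(\xi_0,\xi_1)$.

*Auxiliary states.* Fix integers $m,l\ge2$ and $\eta\le1/2$. Given $(\xi_0,\xi_1)$, draw independent states $\omega_0,\dots,\omega_m$, each by running the chain from $\xi_1$ for a uniform number of steps in $\{0,\dots,l-1\}$. With $\nu_i=\rho_{\omega_i}$, the triangle inequality gives

$$\|\mathbb E[\nu_i\mid\xi_0,\xi_1]-\lambda\|_{TV}\le lq,\qquad \mathbb E\|\nu_i^\flat-\lambda^\flat\|\le l\delta. \tag{4}$$

Apply Lemma 1 to $\nu_i$ with precision $1/m$. Let $\mathcal L_i$ be the set of affine functions of $u$ whose graphs are zero sets of members of $\mathcal G(F)$. Apply Lemma 1 also to $\nu_i^\flat$ with precision $\eta$. Let $\mathcal T_i$ be the family of sets $\{u\in U',\,v\ge\ell(u)\}$, with $U'$ one of the resulting approximants and $\ell\in\mathcal L_i$. Then

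$$\mathbb E\sum_{T\in\mathcal T_i}|\lambda(T)-\lambda'(T)|\le(m/\eta)^C\sqrt{1/l+2q}. \tag{5}$$

To see this, note that by reversibility $(\omega_i,\xi_1,\xi_0)$ has the law of $(\xi_0,\xi_j,\xi_{j+1})$ with $j$ uniform. If $T$ depends only on $\xi_0$ and independent randomness, then $a_j=\rho_{\xi_j}(T)$ satisfies

$$\mathbb E(a_{j+1}-a_j)^2\le\mathbb Ea_{j+1}^2-\mathbb Ea_j^2+2q.$$

Averaging over $j$ and summing over the at most $(m/\eta)^C$ sets proves (5).

*Approximating the boundary.* Let

$$f_i(u)=\min\{\ell(u):\ell\in\mathcal L_i,\ \ell(u)\ge f(u)\},$$

with $\min\emptyset=\infty$. We claim that $\nu_i\{f\le v<f_i\}\le1/m$.

Apply Lemma 1(a) to $g=v-f(u)$, and take a point $(u,v)$ where all $g_j\ge0$. A positive combination of the $g_j$ vanishes at $(u,f(u))$, and those $g_j$ that do not involve $v$ are nonnegative there. So some $g_j$ with positive $v$-coefficient is nonpositive there. Its root lies between $f(u)$ and $v$, which proves the claim.

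Put $f^*=\min_{1\le i\le m}f_i$ and $S^*=\{u\in U,\,v\ge f^*(u)\}\subseteq S$. Then

$$S\setminus S^*\subseteq\{f\le v<f_0\}\cup\{f_0<f^*\}.$$

The set $\{f_0<f^*\}$ is a union of at most $m^C$ cells of the base. By exchangeability of the $f_i$, its expected $\lambda^\flat$-measure is at most $1/m$. Moreover $\omega_0$ is conditionally independent of $S^*$. Both parts of (4) now give

$$\mathbb E\lambda(S\setminus S^*)\le\mathbb E\nu_0(S\setminus S^*)+lq\le2/m+m^Cl\delta. \tag{6}$$

*Conclusion.* Split $U\cap\{f^*<\infty\}$ into at most $m^C$ cells, on each of which $f^*$ equals one member of some $\mathcal L_i$. Replace each cell by its approximant for the corresponding $\nu_i^\flat$. This yields disjoint subsets of $S$ that belong to $\bigcup_i\mathcal T_i$. By (4), they cover $S^*$ up to expected $\lambda$-measure $m^C(\eta+l\delta)$. Together with (5) and (6), this gives

$$\mathbb E[\lambda(S)-\lambda'(S)]\le\frac2m+m^C(\eta+l\delta)+\Big(\frac m\eta\Big)^C\sqrt{\frac1l+2q}.$$

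Take $1/\eta$, and then $l$, to be sufficiently large powers of $m$. The right side is at most $C/m+m^C\sqrt\delta$. Optimizing over $m$ completes the induction. □

For a $q$-harmonic kernel whose values are laws of $b$-tuples of points, $b\ge2$, let $\rho_\omega[S]$ be the probability that the tuple meets $S$. Then

$$\mathbb E\sup_{S\text{ simple}}\big|\rho_{\xi_1}[S]-\rho_{\xi_0}[S]\big|\le Cb^Cq^{1/C}. \tag{7}$$

Indeed, fix the Boolean formula of $S$ and let $w$ list the coefficients of its half-spaces. The values of $w$ for which a given tuple meets $S$ form a disjoint union of $J=\lceil b^C\rceil$ cells, after padding with empty sets. Select one of these uniformly and encode it by the coefficients of its inequalities. This defines a $q$-harmonic kernel in a dimension independent of $b$. The event that the selected cell contains $w$ is simple and has probability $\rho_\omega[S]/J$. Lemma 2 gives (7).

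### A.3 A uniform law along the trajectory

Let $\kappa_\omega$ be the law of $\Psi(\xi_0,\dots,\xi_M)$ given $\xi_0=\omega$. For general processes, uniform laws of the following kind require finite sequential complexity [13], which half-spaces do not have.

**Lemma 3** *With the supremum taken over simple sets,*

$$\mathbb E\sup_S\Big|\frac1N\sum_{t=1}^N\big(1_S(x(t))-\kappa_{\xi_{t-M}}(S)\big)\Big|\le CN^{-1/C}.$$

*Proof.* Denote the summand by $\Delta_t(S)$, and assume $N\ge2$. By complementation, a one-sided bound suffices. Apply Lemma 1(b) to the empirical measure of the data, sampling the times uniformly. Each approximant has the form $T(x(s_1),\dots,x(s_r))$, where $r\le C$, the $s_i$ are sampled times, and $T$ is one of finitely many semialgebraic rules. Hence the expectation is at most

$$C\eta+\eta^{-C}\max_T\ \mathbb E\Big|\frac1N\sum_t\Delta_t\big(T(x(s_1),\dots,x(s_r))\big)\Big|, \tag{8}$$

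where $s_1\le\dots\le s_r$ are sorted independent uniform times.

Put $s_0=0$. Apart from at most $rM$ terms, the sum splits into the segments $(s_j,s_{j+1}-M]$ and the last segment $(s_r,N]$. On the last segment, terms at distance at least $M$ are orthogonal, so its second moment is at most $2MN$.

For another segment, fix $s_1,\dots,s_j$ and the gaps after $s_{j+1}$. Let $W(g)$ be the second moment of its sum when its length is $g$. Now let the length be an independent geometric variable $G$, with $\mathrm{Prob}\{G=g\}=q(1-q)^g$ and $q=1/N$.

The vector $\zeta=(x(s_{j+1}),\dots,x(s_r))$ is a fixed function of the chain from time $s_j+G$ onward. Given the chain up to time $t'>s_j$ and the event $t'\le s_j+G$, its law is $\rho_{\xi_{t'}}$. Here $\rho=\sum_gq(1-q)^gP^g\rho^0$ for a fixed kernel $\rho^0$, so $\rho$ is $q$-harmonic.

Let $s_j<t\le t'-M$. As a function of $\zeta$, the product $\Delta_t\Delta_{t'}$ is a signed mixture, of total mass at most 4, of indicators from a fixed semialgebraic family. By Lemma 2, replacing $\rho_{\xi_{t'}}$ with $\rho_{\xi_{t'-M}}$ changes its expectation by at most $CN^{-1/C}$. After this replacement the expectation is zero, as is seen by conditioning on the chain up to time $t'-M$. Therefore

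$$\mathbb EW(G)\le2M\,\mathbb EG+CN^{-1/C}\,\mathbb EG^2\le CN^{2-1/C}.$$

Since $\mathrm{Prob}\{G=g\}\ge1/(4N)$ for $g\le N$, the same bound holds for $N^{-1}\sum_{g\le N}W(g)$. Each vector of sorted times has probability at most $r!\,N^{-r}$. So the maximum in (8) is at most $CN^{-1/C}$, and it remains to optimize $\eta$. □

### A.4 Exposed times

Let $S_z=\{(\varphi,y):y\notin I_z(\varphi)\}$. Given $p$ and scales $L_1<\dots<L_m$, call time $s$ *exposed* if some $S_z$ contains

- at most $k$ of $x(s-L_m+1),\dots,x(s)$, and
- at least $pL_i$ of $x(s+1),\dots,x(s+L_i)$, for every $i$.

**Lemma 4** *For each $p\le1/2$ there are scales with $L_m\le\exp(C\log^2(1/p))$ such that, under every stationary reversible chain, time 0 is exposed with probability at most $p$.*

*Proof.* Let $L_i=K^i$ for $0\le i\le m$, and let $b=m\lceil1/p\rceil$. The integers $m$ and $K$ are chosen at the end. Given the chain, draw $b$ independent points from each of the measures

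$$A_i^\pm=\frac1{L_i}\sum_{t=1}^{L_i}\kappa_{\xi_{\pm t}},$$

and call the resulting tuples $F_i^\pm$.

By Lemma 3, $A_i^+$ and $A_i^-$ approximate the empirical measures of the next and of the last $L_i$ data. The approximation is uniform over the sets $S_z$, with mean error $CK^{-1/C}$. Hence, outside an event of probability $m(e^{-m}+CbK^{-1/C})$, exposure implies

$$E:\quad\text{some }S_z\text{ meets every }F_i^+\text{ and no }F_i^-.$$

By reversibility, $F_i^+$ and $F_i^-$ have the same law $\rho^i_{\xi_0}$ given $\xi_0$. Apply Lemma 1(b) to the measure $m^{-1}\sum_i\mathbb E[A_i^+\mid\xi_0]$, for the sets $S_z$ and their complements, with precision $1/(Cmb)$. We obtain at most $(mb)^C$ pairs of simple sets $S^-\subseteq S^+$, such that each $S_z$ lies between the members of some pair and

$$\rho^i_{\xi_0}[S^+]\le\rho^i_{\xi_0}[S^-]+0.1\qquad\text{for all }i.$$

Let $\mathcal F_i$ be generated by these pairs, the states $\xi_t$ with $|t|\le L_i$, and the tuples of index at most $i$. Given $\mathcal F_{i-1}$, the tuples $F_i^+$ and $F_i^-$ are independent.

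Shifting the $b$ sampling times by $L_{i-1}$ changes their law by at most $b/K$. Thus the conditional law of $F_i^\pm$ is within $b/K$ of $\rho^i_{\xi_{\pm L_{i-1}}}$, and $\rho^i$ is $(b/K)$-harmonic for the reversible kernel $P^{L_{i-1}}$.

By (7) and Markov's inequality, there is an event $\Omega_i\in\mathcal F_{i-1}$, of probability at least $1-Cb^CK^{-1/C}$, on which both conditional probabilities of meeting any simple set $S$ are within $0.1$ of $\rho^i_{\xi_0}[S]$.

Fix a pair and write $a=\rho^i_{\xi_0}[S^-]$. On $\Omega_i$, the conditional probability that $F_i^+$ meets $S^+$ while $F_i^-$ misses $S^-$ is at most $(a+0.2)(1.1-a)<1/2$. Multiplying over the scales and summing over the pairs bounds the probability of $E$. Altogether,

$$\mathrm{Prob}\{0\text{ is exposed}\}\le me^{-m}+(mb)^C2^{-m}+Cmb^CK^{-1/C}.$$

Take $m=\lceil C_1\log(1/p)\rceil$ and then $K=\lceil p^{-C_2}\rceil$, with $C_1$ and $C_2$ large. □

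### A.5 From means to confidence

The next proof combines the Feynman–Kac method for deviation bounds (see [15]) with a Metropolis comparison.

**Lemma 5** *Let $g$ take values in $[0,1]$. Suppose that $\mathbb Eg(\xi_0,\dots,\xi_l)\le p\le1$ under every stationary reversible chain on the state space. Then, under each such chain,*

$$\mathrm{Prob}\Big\{\sum_{t=1}^Ng(\xi_t,\dots,\xi_{t+l})>3pN\Big\}\le4e^{-Np^2/(2l^2)}.$$

*Proof.* Let $V(\omega)=\mathbb E[g\mid\xi_0=\omega]$. Take $\psi\ge0$ with $\int\psi^2d\pi=1$, and put

$$\mathcal E=1-\langle\psi,P\psi\rangle=\tfrac12\mathbb E(\psi(\xi_0)-\psi(\xi_1))^2.$$

The Metropolis chain with proposal $P$ and target $\psi^2\pi$ is reversible. Its stationary rejection probability is $\frac12\mathbb E|\psi^2(\xi_0)-\psi^2(\xi_1)|\le\sqrt{2\mathcal E}$. Coupling it with $P$ until the first rejection gives $\int V\psi^2d\pi\le p+l\sqrt{2\mathcal E}$.

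For $\theta>0$, the operator $e^{\theta V/2}Pe^{\theta V/2}$ is self-adjoint and preserves positivity. By Jensen's inequality, its norm is

$$\sup_\psi\frac{1-\mathcal E}{\int e^{-\theta V}\psi^2d\pi}\le\sup_{\mathcal E\ge0}e^{\theta p+\theta l\sqrt{2\mathcal E}-\mathcal E}=e^{\theta p+\theta^2l^2/2}.$$

Hence $\mathbb E\exp(\theta\sum_tV(\xi_t))\le\exp(\theta+N\theta p+N\theta^2l^2/2)$. With $\theta=p/l^2$, the probability that $\sum_tV(\xi_t)>2pN$ is at most $e\cdot e^{-Np^2/(2l^2)}$.

The remainder $\sum_t(g(\xi_t,\dots,\xi_{t+l})-V(\xi_t))$ is a sum of martingale differences, obtained by revealing one state at a time. Their bounds are at most $l$ and sum to at most $Nl$. By Azuma's inequality, the remainder exceeds $pN$ with probability at most $e^{-Np^2/(2l^2)}$. □

### A.6 Completion of the proof

The sequence $\hat z_t$ is $\prec$-nondecreasing. Call $t$ a *change* if $\hat z_{t-1}\prec\hat z_t$. While the solution stays the same it can make at most $k$ errors. So $e_N$ is at most $k$ plus $k+1$ times the number of changes. After adjusting $\varepsilon$ and $C$, it suffices to prove (2) for changes.

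*A small certificate.* The set $Z^-=\{z\in Z:z\prec\hat z_t\}$ is convex, and each of its points violates at least $k+1$ of the first $t$ constraints. We claim that the same holds for some subfamily $B_t$ of at most $H$ constraints.

By Helly's theorem, some $d+1$ of the sets formed by $Z^-$ and the constraints have empty intersection. The set $Z^-$ must be among them, because the constraints alone are feasible. So there are at most $d$ constraints of which each point of $Z^-$ violates one. Remove each of them in turn and argue by induction on $k$. This gives the size $H_k=d+dH_{k-1}$, with $H_{-1}=0$, as claimed.

*Frozen solutions.* Put $\Lambda_{H+1}=1$. For $j=H,\dots,1$, put $p_j=\varepsilon/(6H\Lambda_{j+1})$ and let $\Lambda_j$ be the largest scale that Lemma 4 gives for $p_j$. Then $\log\Lambda_j$ and $\log(1/p_j)$ are at most $C(\log\frac2\varepsilon)^{2^H}$.

For each level $j$, cover $\{1,\dots,N\}$ by consecutive pieces, starting from the anchor $s=0$.

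- If $s<\Lambda_j$, or $s$ is exposed at level $j$, the piece is $\{s+1\}$. Mark this time.
- Otherwise, for some scale $L_i$, the model $\hat z_s$ violates fewer than $p_jL_i$ constraints in $(s,s+L_i]$. Take this interval as the piece, and mark those violations.

The end of each piece is the next anchor.

Suppose that $N\ge\Lambda_j/p_j$ and that at most $3p_jN$ times in $\{1,\dots,N\}$ are exposed at level $j$. Then level $j$ has at most $\Lambda_j+3p_jN+p_j(N+\Lambda_j)\le6p_jN$ marks.

*Every change is near a mark.* This step adapts Clarkson's observation [7] that a cheaper solution must violate a basis constraint. Let $t$ be a change, and suppose that no level $j$ has a mark in $(t-\Lambda_{j+1},t]$.

Let $s_j\ge t-\Lambda_j$ be the anchor of the level-$j$ piece containing $t$, and put $s_{H+1}=t-1$. The model $\hat z_{s_j}\prec\hat z_t$ violates at least $k+1$ members of $B_t$, and at most $k$ constraints up to time $s_j$. So it violates a member of $B_t$ at some time $b_j\in(s_j,t]$. For $j\le H$ this time is marked, whence

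$$b_j\le t-\Lambda_{j+1}\le s_{j+1}<b_{j+1}.$$

This gives $H+1$ distinct members of $B_t$, a contradiction.

If the conditions above hold at all levels, the number of changes is therefore at most $\sum_j6p_jN\Lambda_{j+1}=\varepsilon N$. By Lemmas 4 and 5, the bound on exposed times fails at level $j$ with probability at most $4\exp(-Np_j^2/(2(2\Lambda_j+M)^2))$. This proves (2) when $N\ge\max_j\Lambda_j/p_j$. For smaller $N$, the bound (2) exceeds one if $C$ is large. □

## B Proof of Theorem 2

### B.1 A reversible chain with expanding gaps

A *comb* is a finite set of integers. Its *gaps* are the open intervals between consecutive elements, numbered from the left. The *centre* of a comb of even size $B$ is its $(B/2)$-th element plus $1/2$.

**Lemma 6** *Let $K\ge1$ and $B=16K(4K+8)$. There is a finite stationary reversible chain $(X_j)_{j\in\mathbb Z}$ of combs of size $B$ with the following property. With probability at least $3/4$, the centre of $X_0$ lies in a gap $J_j$ of $X_j$ for every $|j|\le K$, and*

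$$J_0\subsetneq J_1\subsetneq\dots\subsetneq J_K,\qquad J_0\subsetneq J_{-1}\subsetneq\dots\subsetneq J_{-K}.$$

*Proof.* Put $\Delta=16K$. For a set $U$ of $2B$ integers and an index set $A$ of size $B$, let $U_A$ consist of the elements whose ranks lie in $A$. For large $R$, there is a random $U\subseteq\{1,\dots,R\}$ such that the laws of all the $U_A$ are within $1/\Delta$ of one another in total variation. Such laws are constructed in [9]. We include a short existence proof.

If no such law existed, the minimax theorem would give weights $w_{AA'}\ge0$ summing to one, and functions $f_{AA'}$ with values in $[0,1]$, such that

$$\sum_{A,A'}w_{AA'}\big(f_{AA'}(U_A)-f_{AA'}(U_{A'})\big)>1/\Delta\qquad\text{for every }U.$$

Colour each $B$-set by the values of all the $f_{AA'}$, rounded down to multiples of $1/\Delta$. The number of colours does not depend on $R$. Ramsey's theorem then gives a monochromatic $U$, contradicting the inequality.

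Independently of $U$, draw $a,a'$ uniformly from $\{1,\dots,\Delta\}$ and toss a fair coin. Divide $U$ into two combs $X$ and $Y$ made of alternating runs, with the coin deciding which comes first. The runs of $X$ have lengths $a,\Delta,\dots,\Delta,\Delta-a$. Those of $Y$ have lengths $a',\Delta,\dots,\Delta,\Delta-a'$.

The pair $(X,Y)$ is exchangeable, so it defines a stationary reversible chain. By the choice of $U$, the joint law of $(X,a)$ is within $1/\Delta$ of the product of its marginals.

Suppose $4\Delta\le i\le B-4\Delta$ and $i\not\equiv a$ modulo $\Delta$. Then gap $i$ of $X$ lies within one run. It is therefore strictly contained in a gap of $Y$, whose index differs from $i$ by at most $2\Delta$.

Along the chain, the current index is determined by the past. By the Markov property, the congruence occurs at a given step with probability at most $2/\Delta$. The index starts at $B/2=(2K+4)\Delta$, so it stays in range for $K$ successful steps. A union bound over $K$ steps in each direction gives a failure probability of at most $4K/\Delta=1/4$. □

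### B.2 A triangular linear program

Let $m=\lceil n/2\rceil$ and $T_i=N^{(2/3)^i}$ for $0\le i\le m$. Below, $c>0$ depends only on $m$, and $N$ is large.

For $1\le i\le m$, take the chain of Lemma 6 with $K_i=\lceil T_{i-1}/T_i\rceil=\lceil\sqrt{T_i}\,\rceil$. Its combs have size of order $T_i$. Let all the combs lie in $\{1,\dots,R\}$.

At each time, this chain takes a step with probability $1/T_i$ and otherwise rests. Independently, a tag $\tau^i_t$ is redrawn uniformly from $\{1,\dots,N^2\}$ with probability $1/T_{i-1}$. The *level-$i$ comb* is the chain's comb translated by $R\tau_t^i$. Let $\chi_t^i$ be its centre. The levels are independent.

At each time, one constraint on the variables $(\theta_1,v_1,\dots,\theta_m,v_m)$ is emitted. It has one of the types

$$\begin{aligned}
(\mathrm O)&\quad \theta_1\ge\chi^1_t,\\
(\mathrm A_i)&\quad v_i\ge(a+b)\theta_i-ab, &&1\le i\le m,\\
(\mathrm B_i)&\quad v_i+\delta\theta_{i+1}\ge(a+b)\theta_i-ab+\delta\chi_t^{i+1}, &&1\le i<m.
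\end{aligned}$$

Here $(a,b)$ is a uniformly chosen gap of the current level-$i$ comb, and $\delta=1/(4R(N^2+1))$. Type O has probability $1/N$, and the other types are equally likely. These choices are independent over time.

The full state is a product of independent finite reversible chains. It is therefore reversible, and the emitted constraint is a function of it.

Each constraint bounds its last variable from below. Call a family of constraints *complete* if it contains every type. Its lexicographically least solution is then found by forward substitution.

### B.3 The probability of a violation

Fix $t\in[N/2,N]$. Choose distinct times $s_i$ for $0\le i<m$ and $s_i'$ for $1\le i<m$, with $t-s_i$ and $t-s_i'$ in $[T_i/8,T_i/4]$. Put $\bar\theta_i=\chi^i_{s_{i-1}}$.

If the level-$i$ comb at time $u$ has a gap $(a,b)$ containing $\bar\theta_i$, let $V^i_u=(\bar\theta_i-a)(b-\bar\theta_i)$. Otherwise let $V_u^i=0$. Enlarging the gap strictly increases this value.

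Let $\mathcal C_i$ be the event that

- the level-$i$ comb is constant on $[t-T_i/4,t]$, and
- $V^i_u<V^i_t$ for all $1\le u\le t-2T_i$.

We claim that $\mathrm{Prob}(\mathcal C_i)\ge c$. Write $s=s_{i-1}$ and $s^-=s-T_{i-1}/16$, and require the following.

1. The tag is constant on $[s,t]$ and differs from all the tags at times $1\le u\le s^-$.
2. The chain steps in $(t-2T_i,t-T_i]$ and rests in $(t-T_i,t]$. Its numbers of steps $j$ in $(s^-,s]$ and $j'$ in $(s,t]$ satisfy $j<j'\le K_i$.
3. With steps counted from time $s$, the event of Lemma 6 holds, and the value of $J_j$ is at least that of $J_{-j}$.

The first two requirements are independent, and each has probability at least $c$. For the second, note that $j$ concentrates near $K_i/16$, and $j'$ between $K_i/8$ and $K_i/4$. Given the tags and the step times, the third has probability at least $3/8$ by time reversal.

Together the requirements imply $\mathcal C_i$. Times up to $s^-$ have value zero, and every $J_h$ with $-j\le h<j'$ has a smaller value than $J_{j'}$. This proves the claim. The events $\mathcal C_i$ are independent.

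Call an emitted constraint of type $\mathrm A_i$ or $\mathrm B_i$ a *hit* if its gap contains $\bar\theta_i$. In addition to all the $\mathcal C_i$, require that

- type O occurs in $[1,t]$ exactly at time $s_0$;
- for $1\le i<m$, the only level-$i$ hits in $(t-2T_i,t]$ are a $\mathrm B_i$ at $s_i$ and an $\mathrm A_i$ at $s_i'$;
- the only level-$m$ hit in $(t-2T_m,t]$ occurs at time $t$.

Given the combs, the emissions are independent, and a level-$i$ hit has probability of order $1/T_i$ whenever it is possible. So the whole event has probability at least $cT_0^{-1}T_m^{-1}\prod_{1\le i<m}T_i^{-2}$.

There are at least $cT_0\prod_{1\le i<m}T_i^2$ choices of the times. The corresponding events are disjoint, because the times can be read off level by level. Their union thus has probability at least $c/T_m$. This remains true if the first $t-1$ constraints are required to include a type $\mathrm A_m$, since that fails with exponentially small probability.

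On this event the first $t-1$ constraints are complete. We compute their least solution using

$$(a+b)\theta-ab=\theta^2+(\theta-a)(b-\theta).$$

First, $\theta_1=\bar\theta_1$. Suppose $\theta_i=\bar\theta_i$ with $i<m$. The hit at $s_i'$ gives $v_i=\bar\theta_i^2+V_t^i$. The hit at $s_i$ then gives $\theta_{i+1}\ge\bar\theta_{i+1}$.

In every other $\mathrm B_i$ constraint, the quantity $(a+b)\bar\theta_i-ab$ is smaller by at least $1/2$, since it is a multiple of $1/2$. By the choice of $\delta$, such a constraint imposes only a negative lower bound on $\theta_{i+1}$. Hence $\theta_{i+1}=\bar\theta_{i+1}$.

Finally $v_m<\bar\theta_m^2+V_t^m$, so the constraint emitted at time $t$ is violated.

### B.4 Realization as an IPM

Write the finitely many possible constraints as $g^Tw\ge h$, with $w\in\mathbb R^{2m}$.

Let $f=(1,\sigma,\dots,\sigma^{2m-1})$. For small $\sigma>0$, the lexicographically least solution of every complete family is the unique minimizer of $f^Tw$. This holds because the cone of feasible directions at that solution is generated by finitely many lexicographically positive vectors.

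The last nonzero entry of each $g$ is positive. So there is a vector $e$, with rapidly increasing positive entries, such that $f^Te=1$ and $g^Te>0$ for all $g$. Let the columns of $E$ be a basis of $f^\perp$, and write $w=\gamma e+E\vartheta$ with $\vartheta\in\mathbb R^{2m-1}$. The program becomes

$$\min\gamma\quad\text{subject to}\quad y-\vartheta^T\varphi\le\gamma,\qquad\text{where } y=\frac h{g^Te},\quad\varphi=\frac{E^Tg}{g^Te}.$$

Scale $E$ so that $\|\varphi\|<\alpha$ always. Then every optimal model in (1) has $r=0$, since replacing $(r,\gamma)$ with $(0,\gamma+r\max\|\varphi\|)$ keeps it feasible and lowers the cost when $r>0$.

Add one large constant to all the outputs, which only translates $\gamma$. The solutions of the finitely many complete families then also satisfy $\gamma\ge0$ and $\vartheta^T\varphi-y\le\gamma$. They are therefore the unique solutions of Problem 1 for the class (1), with $\vartheta$ as the centre. If $n$ is even, append a zero regressor.

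The violation found in B.3 is now a prediction error at time $t$. Its probability is at least $c/T_m$, which is (3). □
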